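\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mmax}{\M^{\max}_K}
\newcommand{\Mtr}{\M^{\mathrm{tr}}_\tau}
\newcommand{\mnorm}[1]{\|#1\|_{\max}}
\newcommand{\trnorm}[1]{\|#1\|_{\mathrm{tr}}}
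\newcommand{\frnorm}[1]{\|#1\|_{\mathrm{fr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Partial Matrix Completion at the Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial matrix completion, a learner sees noisy entries of an $m\times n$ matrix at locations drawn from an unknown distribution, and must choose a large part of the matrix on which its average squared error is at most $\eps$. For matrices of max-norm at most $K$, Hazan, Kalai, Kanade, Mohri and Sun gave a polynomial-time algorithm that uses $O(K^6(m+n)/\eps^4)$ samples and an inefficient one that uses $O(K^2(m+n)/\eps^2)$. We give a polynomial-time algorithm that uses $O(K^4(m+n)/\eps^2)$ samples. With a factor $1/\eta$ more samples, it also assigns full confidence to all but an $\eta$ fraction of the sampling distribution. Assuming the standard conjecture on the hardness of random noisy XOR, we prove that the bound $K^4(m+n)/(\eta\eps^2)$ is optimal for polynomial-time algorithms up to an absolute constant. Our algorithm also handles bounded trace norm, for which only an inefficient algorithm was known.
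\end{abstract}

\section{Introduction}

Matrix completion asks for the missing entries of a matrix of low complexity, such as a table of users' ratings of movies. If the ratings are observed at uniformly random positions, most of the table can be predicted. But users choose what to watch. When some group of users never rates documentaries, the data may say nothing about how that group would rate them, and a recommender should know to abstain there.

Hazan, Kalai, Kanade, Mohri and Sun~\cite{HKKMS} formalized this task as \textbf{partial matrix completion}. Along with an estimate $\hat M$ of the target $M^\star$, the learner reports a \textbf{confidence matrix} $C$, whose entries say to what extent it stands by each prediction.

\begin{definition}[Partial matrix completion \cite{HKKMS}]
Given noisy entries of $M^\star\in[-1,1]^{m\times n}$ at locations drawn from an unknown distribution $\mu$, output $\hat M$ and $C\in[0,1]^{m\times n}$ with large \emph{coverage} $\|C\|_1=\sum_{ij}C_{ij}$ and with \emph{loss}
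\[
\ell(C,M^\star,\hat M)=\frac1{\|C\|_1}\sum_{i,j}C_{ij}(\hat M_{ij}-M^\star_{ij})^2\le\eps .
\]
\end{definition}

Their main theorem is that coverage $1/\mu_{\max}$, where $\mu_{\max}$ is the largest probability of an entry, can be reached in polynomial time from $O(K^6(m+n)/\eps^4)$ samples when $M^\star$ has max-norm at most $K$. With unlimited computation they need only $O(K^2(m+n)/\eps^2)$ samples. This paper asks how much of that gap is real.

\paragraph{Challenges.}
There are three obstacles. First, checking a confidence matrix means maximizing a convex quadratic over all plausible error matrices. The efficient algorithm of~\cite{HKKMS} passes from second moments to first moments and back, and so must work at accuracy $\eps^2/K^2$.

Second, the benchmark $1/\mu_{\max}$ is fragile. If one entry carries half of the probability, it promises just two entries. Nor does it say that the completed entries are those that $\mu$ tends to produce, a property singled out as desirable in~\cite{HKKMS}.

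Third, hardness of one mathematical program does not give a lower bound for the problem. The learner may use any method, and it chooses the entries on which it is judged.

\subsection{Our contribution}

We state the results first for a matrix $M^\star\in[-1,1]^{m\times n}$ of rank $k$, with $\mu$ uniform on an unknown and arbitrary set $U$ of entries.

\begin{corollary}[Efficient algorithm, uniform sampling]\label{cor:upper}
Let $\eps,\delta\in(0,1)$ and $\eta\in(0,1/2]$. Given
$O\big((k^2(m+n)+\log(1/\delta))/(\eta\eps^2)\big)$ samples, Algorithm~\ref{alg} runs in polynomial time, and with probability at least $1-\delta$:
\begin{enumerate}
\item $\|C\|_1\ge|U|$;
\item $C_{ij}=1$ for at least $(1-\eta)|U|$ entries of $U$;
\item $\ell(C,M^\star,\hat M)\le\eps$.
\end{enumerate}
\end{corollary}

At $\eta=1/2$, this improves the bound $k^3(m+n)/\eps^4$ of~\cite{HKKMS} to $k^2(m+n)/\eps^2$. The dependence on $\eps$ is now that of their inefficient algorithm. One extra factor of $k$ remains, and we show that it is the price of efficiency.

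\begin{corollary}[Hardness, uniform sampling]\label{cor:lower}
Suppose that noisy XOR is hard (Assumption~\ref{ass}). There is an absolute constant $c>0$ such that, for each fixed $k\ge40$, no polynomial-time algorithm achieves coverage $|U|/2$ and loss $10^{-3}$ with probability $9/10$ on all $n\times n$ instances of rank at most $k$, given $ck^2n$ noiseless samples.
\end{corollary}

The general statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the max-norm class they match in $K$, $\eps$, $\eta$ and the dimension, with no logarithmic gap. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & max-norm $K$ & rank $k$ & trace norm $\tau\ge\sqrt d$\\
\midrule
Inefficient \cite{HKKMS} & $K^2d/\eps^2$ & $kd/\eps^2$ & $\tau\sqrt d/\eps^2$\\
Efficient \cite{HKKMS} & $K^6d/\eps^4$ & $k^3d/\eps^4$ & none\\
Efficient, this paper & $K^4d/\eps^2$ & $k^2d/\eps^2$ & $\tau^{4/3}d^{1/3}/\eps^2$\\
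Conditional lower bound, this paper & $K^4d/\eps^2$ & $k^2d$ & not addressed\\
\bottomrule
\end{tabular}
\caption{Samples for coverage $1/\mu_{\max}$ and loss $\eps$, up to constants, with $d=m+n$. The lower bounds are for polynomial-time algorithms on square matrices.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Matrix completion under arbitrary sampling.}
Distribution-free bounds on the error under $\mu$ are due to Srebro and Shraibman~\cite{SS05} for the max-norm and to Shamir and Shalev-Shwartz~\cite{SS14} for the trace norm. We use their Rademacher estimates. Such bounds do not tell the learner which entries are accurate. Recent sharp results on exact recovery, such as~\cite{Har26}, concern uniform sampling of incoherent matrices. The closest work to ours is~\cite{HKKMS}, and we know of no later improvement of its guarantees. We keep its observation that $C$ can be chosen from the sample locations alone, because $(\hat M-M^\star)/2$ lies in the same class as $M^\star$.

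\paragraph{Reweighting and the entrywise square.}
The inequality $\mnorm{M\circ M}\le\mnorm M^2$, where $\circ$ is the entrywise product, was used for completion from fixed patterns by Heiman, Schechtman and Shraibman~\cite{HSS} and by Lee and Shraibman~\cite{LS}; see also Foucart et al.~\cite{FNPPW}. Wang, Wong, Mao and Chan~\cite{WWMC} use a bound of this kind to compute well-spread weights on the observations, and then fit by weighted least squares. For near-uniform sampling their rate already corresponds to $K^4n/\eps^2$ samples, but they need every entry to be observed with positive probability. Reweighting also underlies semi-random matrix completion~\cite{CG,KLLST}. We borrow both the inequality and the weighted fit. Our task is to find, together with the weights, an unrestricted target weighting with provable coverage of an unknown $\mu$.

\paragraph{Abstention.}
Our second guarantee is analogous to the small rejection rate on the training distribution in selective classification and regression~\cite{GKKM,KK}. Its proof uses minimax and thresholding in the manner of the dense model theorem~\cite{RTTV}, together with the variational formula for tail averages~\cite{RU}.

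\paragraph{Computational lower bounds.}
Fitting a low-rank matrix to worst-case observations is hard~\cite{HMRW,CH}, and~\cite{HKKMS} studies the hardness of a variant of its own separation problem. These results do not bound the sample complexity of an arbitrary efficient learner. Random constraint satisfaction problems have been used to give evidence for tradeoffs between samples and time for sparse halfspaces~\cite{DLS} and for tensor completion~\cite{BM}. We follow that approach. To our knowledge, the reduction given here is new.

\section{Problem Setup and Preliminaries}

Let $\X=[m]\times[n]$ and $d=m+n$. We treat matrices and distributions on $\X$ as vectors in $\mathbb R^\X$, with inner product $\ip\cdot\cdot$ and Euclidean norm $\frnorm\cdot$. Inequalities and minima between them are entrywise, and $\one$ is the all-ones matrix. For nonzero $C\ge0$ we write $\nu_C=C/\|C\|_1$.

\subsection{Matrix Classes and Generalization}

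\paragraph{Matrix norms.}
The max-norm $\mnorm M$ is the least value of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over factorizations $M_{ij}=\ip{u_i}{v_j}$. The trace norm $\trnorm M$ is the sum of the singular values. Let $\Mmax$ and $\Mtr$ consist of the matrices in $[-1,1]^\X$ with $\mnorm M\le K$ and $\trnorm M\le\tau$, respectively. Both classes are compact, convex and closed under negation, and both are described by semidefinite programs. A matrix in $[-1,1]^\X$ of rank $k$ has max-norm at most $\sqrt k$ \cite[Lemma~4.2]{LMSS}.

\paragraph{Generalization bounds.}
For a bounded set $\F\subseteq\mathbb R^\X$, an integer $s\ge1$ and independent uniform signs $\sigma_t$, put
\[
\Rad_s(\F)=\max_{x_1,\dots,x_s\in\X}\ \E_\sigma\sup_{F\in\F}\frac1s\sum_{t=1}^s\sigma_tF(x_t).
\]
For an index set $I$ with $|I|\ge s$, let $W_s(I)=\{w\in[0,1/s]^I:\sum_tw_t=1\}$. The vertices of this polytope are the uniform distributions on $s$-element subsets of $I$. Hence, by convexity, for any locations $(x_t)_{t\in I}$,
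\begin{equation}\label{eq:weighted}
\E_\sigma\sup_{F\in\F}\sum_{t\in I}w_t\sigma_tF(x_t)\le\Rad_s(\F)\qquad\text{for all }w\in W_s(I).
\end{equation}
The next estimates are known~\cite{SS05,SS14}. Appendix~\ref{app:rad} recalls their proofs in the form we need.

\begin{lemma}\label{lem:rad}
For an absolute constant $c_1$ and all $\Lambda,\tau>0$,
\[
\Rad_s(\{\mnorm F\le\Lambda\})\le3\Lambda\sqrt{\frac ds},\qquad
\Rad_s(\Mtr)\le c_1\sqrt{\frac{\tau\sqrt d}s},\qquad
\Rad_s(\{\frnorm F\le\Lambda\})\le\frac\Lambda{\sqrt s}.
\]
\end{lemma}

\subsection{The Sampling Model}

The learner knows a class $\M$ that contains $M^\star$. It receives $N$ i.i.d.\ pairs $(x_t,y_t)\in\X\times[-1,1]$ with $x_t\sim\mu$ and $\E[y_t\mid x_t]=M^\star(x_t)$. The loss is measured against $M^\star$ on every entry that $C$ selects, including entries outside the support of $\mu$.

\section{An Efficient Algorithm}

The loss is linear in the entrywise square of the error matrix. We therefore relax the set of possible squares.

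\begin{definition}[Envelope]
An \emph{envelope} of $\M$ is a compact convex set $\Q\subseteq[0,1]^\X$ that contains $M\circ M$ for every $M\in\M$.
\end{definition}

\begin{lemma}\label{lem:env}
The classes $\Mmax$ and $\Mtr$ have envelopes that are described by semidefinite programs of polynomial size and satisfy, respectively,
\[
\Rad_s(\Q)\le3K^2\sqrt{d/s}\qquad\text{and}\qquad
\Rad_s(\Q)\le(c_1+1)\sqrt{\tau^{4/3}d^{1/3}/s}.
\]
\end{lemma}

Fix an envelope $\Q$, a tolerance $\gamma$ and an integer $s$. A distribution $\nu$ on $\X$ is \emph{certified} by a set $I$ of sample indices if there is a \emph{witness} $w\in W_s(I)$ with
\begin{equation}\label{eq:cert}
\ip\nu Q\le\sum_{t\in I}w_tQ(x_t)+\gamma\qquad\text{for all }Q\in\Q.
\end{equation}
A completion that is accurate on the $w$-weighted sample is then accurate under $\nu$. The cap $w_t\le1/s$ ensures that the noise averages out.

The pairs $(\nu,w)$ satisfying~\eqref{eq:cert} form a compact convex set. So the nonnegative multiples of certified distributions form a closed convex cone $\K(I)$, which grows with $I$. It is nonzero, since it contains the empirical distribution of $(x_t)_{t\in I}$. The basic step of the algorithm projects the missing confidence $\one-Z$ onto this cone.

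\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\begin{align}
&\text{Parameters and inputs: }\gamma,\ s,\ \Q,\ (x_t)_{t\in I},\ Z\notag\\
&\text{minimize}\quad\frnorm{\one-Z-P}^2\quad\text{over }P\in\mathbb R_{\ge0}^\X,\ \omega\in\mathbb R_{\ge0}^I\label{mp}\\
&\text{subject to}\quad\|\omega\|_1=\|P\|_1,\qquad\omega_t\le\|P\|_1/s\quad\forall t\in I,\notag\\
&\phantom{\text{subject to}}\quad\ip PQ\le\textstyle\sum_{t\in I}\omega_tQ(x_t)+\gamma\|P\|_1\quad\forall Q\in\Q.\notag
\end{align}}}
\medskip

Every constraint is linear in $(P,\omega)$. A violated one can be found by maximizing a linear function over $\Q$.

\begin{algorithm}[h]
\caption{Partial matrix completion by cone projections}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\M$, $\Q$, $\gamma$, $s$, $\eta$, and $N\ge32s/\eta$ samples $(x_t,y_t)$.
\STATE Set $R=\lceil\log_2(1/\eta)\rceil$ and $Z^0=0$. Fix disjoint $I_1,\dots,I_R\subseteq[N]$ with $|I_r|=2^{r+2}(R-r+1)s$.
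\FOR{$r=1,\dots,R$}
\STATE Solve~\eqref{mp} with $I=I_r$ and $Z=Z^{r-1}$ to get $(P^r,\omega^r)$. Set $Z^r=Z^{r-1}+P^r$.
\ENDFOR
\STATE Set $C=\min(2Z^R,\one)$ and $w=\sum_r\omega^r/\|Z^R\|_1$, extending each $\omega^r$ by zeros.
\STATE Let $\hat M$ minimize $\sum_tw_t(M(x_t)-y_t)^2$ over $M\in\M$.
\STATE \textbf{return} $(\hat M,C)$.
\end{algorithmic}
\end{algorithm}

The batches fit, because $\sum_r|I_r|\le2^{R+2}s\sum_{u\ge0}(u+1)2^{-u}=2^{R+4}s\le32s/\eta$. The first round already achieves coverage $1/\mu_{\max}$, and after round $r$ at most $2^{-r}$ of the probability mass lacks full confidence. Unlike~\cite{HKKMS}, we choose $C$ first and fit $\hat M$ to suit it.

\begin{theorem}[Main theorem]\label{thm:upper}
Let $\eps,\delta\in(0,1)$ and $\eta\in(0,1/2]$. Suppose that either
\begin{itemize}
\item $\M=\Mmax$ with $K\ge1$, and $D=K^4(m+n)$; or
\item $\M=\Mtr$ with $\tau\ge\sqrt{m+n}$, and $D=\tau^{4/3}(m+n)^{1/3}$.
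\end{itemize}
There are an absolute constant $c_0$ and a choice of $\Q,\gamma,s$ for which Algorithm~\ref{alg} runs in time $\mathrm{poly}(m,n,N)$ and has the following guarantee. For every $\mu$ and every $M^\star\in\M$, if
\[
N\ge c_0\,\frac{D+\log(1/\delta)}{\eta\,\eps^2},
\]
then with probability at least $1-\delta$:
\begin{enumerate}
\item $\|C\|_1\ge1/\sum_x\mu(x)^2\ge1/\mu_{\max}$;
\item $\P_{x\sim\mu}[C_x=1]\ge1-\eta$;
\item $\ell(C,M^\star,\hat M)\le\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Taking $K=\sqrt k$ gives Corollary~\ref{cor:upper}. The second guarantee is insensitive to heavy entries. For example, if $\mu\ge\alpha\cdot\mathrm{Unif}(U)$, then $C$ equals $1$ on all but an $\eta/\alpha$ fraction of $U$, wherever the rest of the probability lies.

\section{A Matching Lower Bound}

In \emph{noisy $h$-XOR} on $V$ variables, also called sparse LPN, one sees equations $(S,b)$. The supports $S$ are independent uniform $h$-element subsets of $[V]$, and $b\in\{\pm1\}$. In the \emph{null} case the labels $b$ are independent uniform signs. In the \emph{planted} case $b=e\prod_{l\in S}z_l$. Here $z\in\{\pm1\}^V$ is a uniform secret, and the noise signs $e$ are independent and equal $-1$ with probability $\rho$. The \emph{advantage} of a test is the difference between its acceptance probabilities in the two cases.

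\begin{assumption}[Noisy XOR]\label{ass}
For every fixed $h\ge3$ and $\rho\in(0,1/2)$, no randomized polynomial-time test, given $\lfloor V^{h/2-1/4}\rfloor$ equations, has advantage at least $1/3$ for all large $V$.
\end{assumption}

This is a special case of the standard conjecture that $V^{h/2-o(1)}$ equations are needed at constant noise. It is supported by sum-of-squares and statistical-query lower bounds~\cite{KMOW,FPV}. The known polynomial-time tests below that threshold require polynomially small noise; see Bangachev~\cite{Ban26} for a recent account. The easy instances of~\cite{BLRS} use specially constructed supports, whereas ours are uniformly random.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, there is an absolute constant $c>0$ with the following property. Fix rational $K\ge1$, $\eps\in(0,1/40000]$ and $\eta\in(0,1/2]$. No randomized $\mathrm{poly}(n)$-time algorithm performs either of the following tasks with probability $9/10$ for all large $n$ and all $n\times n$ matrices $M^\star\in\Mmax$.
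\begin{enumerate}
\item Given $cK^4n/\eps^2$ noiseless samples, uniform on an arbitrary set $U$, achieve loss at most $\eps$ and $\|C\|_1\ge|U|/2$.
\item Given $cK^4n/(\eta\eps^2)$ noiseless samples from an arbitrary $\mu$, achieve loss at most $\eps$ and $\P_{x\sim\mu}[C_x=1]\ge1-\eta$.
\end{enumerate}
\end{theorem}

The estimate $\hat M$ is unrestricted, and the polynomial may depend on $K$, $\eps$ and $\eta$. The extra factor $K^2$ is purely computational: with unlimited time, both tasks can be performed with $O(K^2)$ in place of $cK^4$ (Appendix~\ref{app:final}).

The proof is in Appendix~\ref{app:lower}. It starts from the fact that if $F$ and $G$ are sign matrices of rank $q$, then $(F-G)/2$ has rank at most $2q$, while its zeros are determined by $F\circ G$, whose rank can be $q^2$. This leaves room to encode a $q\times q$ grid of XOR equations as zeros of a single row. A learner that predicts many more zeros than it has seen is predicting new parities of the secret. We cannot check those parities directly. Instead we hide pairs of columns that encode opposite claims about the secret. On a planted instance the learner must mostly avoid the opposite of a true claim. On a null instance it has no information that would let it do so.

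\section{Conclusion}

\paragraph{The cost of efficiency.}
For bounded max-norm, $O(K^4(m+n)/(\eta\eps^2))$ samples suffice in polynomial time to complete a $1-\eta$ fraction of any sampling distribution with loss $\eps$. This upper bound is unconditional. The matching lower bound rests on Assumption~\ref{ass}, and concerns square matrices with fixed parameters and growing dimension.

\paragraph{Open questions.}
For rank $k$, our bounds match in $k$ but not in $\eps$, because the hard matrices in Theorem~\ref{thm:lower} have rank up to order $K^2/\eps$. We also do not know whether the trace-norm bound is optimal among efficient algorithms.

\appendix

\section{Supporting Proofs for the Algorithm}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:rad}}\label{app:rad}

By Grothendieck's inequality, the max-norm unit ball lies in $1.8$ times the convex hull of the rank-one sign matrices. There are at most $2^d$ of these, so Massart's finite class lemma gives the bound $1.8\Lambda\sqrt{2d\ln2/s}\le3\Lambda\sqrt{d/s}$.

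For the other two bounds, let $n_x$ be the multiplicity of $x$ among $x_1,\dots,x_s$, and let $\Sigma_x=\sum_{t:x_t=x}\sigma_t$. Then $\sum_t\sigma_tF(x_t)=\ip\Sigma F$, and $\E\frnorm\Sigma\le\sqrt s$ gives the third bound.

For the trace norm, put $p=s/(\tau\sqrt d)$. Since $|F_x|\le1$, the entries with $n_x>p$ contribute at most $\sum_{n_x>p}\sqrt{n_x}\le s/\sqrt p$ to $\E\sup_F\ip\Sigma F$. Let $\Sigma'$ be $\Sigma$ with those entries set to zero. Its entries are independent and centered, with second moments at most $p$ and fourth moments at most $3p^2$. For matrices with independent centered entries, Lata{\l}a's theorem~\cite{Lat} states that
\[
\E\|\Sigma'\|_{\mathrm{op}}=O\Big(\max_i\big(\textstyle\sum_j\E\Sigma_{ij}'^{\,2}\big)^{1/2}
+\displaystyle\max_j\big(\textstyle\sum_i\E\Sigma_{ij}'^{\,2}\big)^{1/2}
+\big(\sum_{ij}\E\Sigma_{ij}'^{\,4}\big)^{1/4}\Big),
\]
which is $O(\sqrt{pd})$. Thus $\E\sup_F\ip\Sigma F\le s/\sqrt p+O(\tau\sqrt{pd})=O\big((s\tau\sqrt d)^{1/2}\big)$. \qed

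\subsection{Proof of Lemma~\ref{lem:env}}

\paragraph{Max-norm.}
If $M_{ij}=\ip{u_i}{v_j}$, then $M_{ij}^2=\ip{u_i\otimes u_i}{v_j\otimes v_j}$. So $\Q=\{Q\in[0,1]^\X:\mnorm Q\le K^2\}$ is an envelope, and Lemma~\ref{lem:rad} applies.

\paragraph{Trace norm.}
Put $\beta=(\tau^2/d)^{1/3}$ and
\[
\Q=[0,1]^\X\cap\big\{Q'+Q'':\ Q'\in\M^{\mathrm{tr}}_{\tau\sqrt\beta},\ \ \frnorm{Q''}\le\tau/\sqrt\beta\big\}.
\]
Since $\tau\sqrt{\beta d}=\tau^2/\beta=\tau^{4/3}d^{1/3}$, Lemma~\ref{lem:rad} gives the stated bound on $\Rad_s(\Q)$.

It remains to show that $M\circ M\in\Q$ for $M\in\Mtr$. The singular value decomposition gives $M_{ij}=\ip{u_i}{v_j}$, where $a_i=\|u_i\|^2$ and $b_j=\|v_j\|^2$ satisfy $\sum_ia_i=\sum_jb_j\le\tau$. We may ignore rows with $a_i=0$ and columns with $b_j=0$, since they vanish. Let $z_{ij}=a_ib_j/\beta$ and split $M\circ M$ into
\[
Q'_{ij}=\frac{M_{ij}^2}{1+z_{ij}},\qquad Q''_{ij}=\frac{z_{ij}M_{ij}^2}{1+z_{ij}}.
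\]
We have $0\le Q''_{ij}\le\min(1,z_{ij})$, so $\frnorm{Q''}^2\le\sum_{ij}z_{ij}\le\tau^2/\beta$.

The function $\operatorname{sech}$ is positive definite, being the characteristic function of the density $\frac12\operatorname{sech}(\pi t/2)$. Hence there are unit vectors $f_i,g_j$ with
\[
\ip{f_i}{g_j}=\operatorname{sech}\big(\tfrac12\ln a_i-\tfrac12\ln(\beta/b_j)\big)=\frac{2\sqrt{z_{ij}}}{1+z_{ij}}.
\]
It follows that
\[
Q'_{ij}=\frac{\sqrt\beta}2\Big\langle\frac{u_i\otimes u_i\otimes f_i}{\sqrt{a_i}},\ \frac{v_j\otimes v_j\otimes g_j}{\sqrt{b_j}}\Big\rangle .
\]
These two vectors have squared norms $a_i$ and $b_j$. The inequality $\trnorm{AB^\top}\le\frnorm A\frnorm B$ now gives $\trnorm{Q'}\le\tau\sqrt\beta/2$. Also $Q'\in[0,1]^\X$, so $M\circ M\in\Q$.

Both envelopes are defined by entrywise bounds and by max-norm, trace-norm or Frobenius-norm balls, all of which have standard semidefinite descriptions. \qed

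\subsection{Analysis for a General Envelope}

Theorem~\ref{thm:upper} will follow from the next proposition.

\begin{proposition}\label{prop:general}
Let $\M\subseteq[-1,1]^\X$ be compact, convex and closed under negation, and let $\Q$ be an envelope of $\M$. Set $\gamma=\eps/64$, and suppose that
\begin{equation}\label{eq:s}
\Rad_s(\M)\le\gamma/16,\qquad\Rad_s(\Q)\le\gamma/16,\qquad s\ge128\gamma^{-2}\ln(8/\delta).
\end{equation}
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies the three conclusions of Theorem~\ref{thm:upper}.
\end{proposition}

Write $p=\exp(-s\gamma^2/4)$, so that $p\le\delta/8$. We first show that a single sample from $\pi$ certifies all distributions $\nu\le2\pi$ at once. We will need this for a $\nu$ that depends on the sample.

\begin{lemma}\label{lem:dense}
Assume~\eqref{eq:s}. Let $u\ge1$ be an integer, and let $(x_t)_{t\in I}$ be $2us$ independent draws from a distribution $\pi$. With probability at least $1-p^u$, every distribution $\nu\le2\pi$ is certified by $I$.
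\end{lemma}

\begin{proof}
Write $(a)_+=\max(a,0)$ and define
\[
\Gamma=\sup_{Q\in\Q,\ \theta\in[0,1]}\Big(\E_{x\sim\pi}(Q(x)-\theta)_+-\frac1{2us}\sum_{t\in I}(Q(x_t)-\theta)_+\Big).
\]
Symmetrization, the contraction inequality for the $1$-Lipschitz map $(\cdot)_+$, and~\eqref{eq:weighted} give
\[
\E\Gamma\le2\Rad_s(\Q)+2/\sqrt{2us}\le\gamma/4 .
\]
Changing one draw changes $\Gamma$ by at most $1/(2us)$. By McDiarmid's inequality, $\Gamma\le\gamma/2$ except with probability $\exp(-us\gamma^2/4)=p^u$.

Suppose that $\Gamma\le\gamma/2$, and let $\nu\le2\pi$. Given $Q\in\Q$, let $\theta$ be the $(us)$-th largest of the values $Q(x_t)$. Then
\[
\ip\nu Q\le\theta+2\,\E_{x\sim\pi}(Q(x)-\theta)_+\le\theta+\frac1{us}\sum_{t\in I}(Q(x_t)-\theta)_++\gamma .
\]
The right side is $\gamma$ plus the average of the $us$ largest values $Q(x_t)$. The weights of that average lie in $W_s(I)$. Therefore
\[
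\max_{Q\in\Q}\ \min_{w\in W_s(I)}\Big(\ip\nu Q-\sum_tw_tQ(x_t)\Big)\le\gamma .
\]
The expression is affine in each of $Q$ and $w$, and both sets are compact and convex. The minimax theorem gives one $w$ that works for every $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The matrix $P^r$ is the Euclidean projection of $\one-Z^{r-1}$ onto the cone $\K(I_r)$. So the residual $\one-Z^r$ has nonpositive inner product with every element of the cone, and is orthogonal to $P^r$. That is,
\begin{align}
\ip\nu{Z^r}&\ge1\quad\text{for every distribution $\nu$ certified by $I_r$},\label{eq:opt1}\\
\ip{P^r}{Z^r}&=\|P^r\|_1.\label{eq:opt2}
\end{align}
In particular $Z^1\ne0$. Write $Z=Z^R$.

\paragraph{The good event.}
Let $B_r=\{x:Z^r_x<1/2\}$, so that $\X=B_0\supseteq B_1\supseteq\cdots$. Call round $r$ \emph{good} if either $\mu(B_{r-1})\le2^{-r}$, or $I_r$ certifies every distribution $\nu\le2\mu(\cdot\mid B_{r-1})$.

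Put $u=R-r+1$ and condition on the earlier batches, which determine $B_{r-1}$. Suppose that $\mu(B_{r-1})>2^{-r}$. The number of $t\in I_r$ with $x_t\in B_{r-1}$ is binomial with mean at least $4us$. By the Chernoff bound it is at least $2us$, except with probability $e^{-us/2}\le p^u$. Given which indices these are, the first $2us$ of the corresponding locations are independent draws from $\mu(\cdot\mid B_{r-1})$. By Lemma~\ref{lem:dense}, round $r$ is therefore good except with probability $2p^u$. All rounds are good except with probability $2\sum_{u\ge1}p^u\le4p$. We prove the first two conclusions on this event.

\paragraph{Coverage.}
Since round $1$ is good and $B_0=\X$, the batch $I_1$ certifies $\mu$. By~\eqref{eq:opt2}, \eqref{eq:opt1} and Cauchy--Schwarz,
\[
\|Z^1\|_1=\frnorm{Z^1}^2\ge1/\frnorm\mu^2 .
\]
We have $Z\ge Z^1$, and $\min(2z,1)\ge2z-z^2$ for all $z$. Hence
\[
\|C\|_1\ge2\|Z^1\|_1-\frnorm{Z^1}^2=\|Z^1\|_1\ge1/\frnorm\mu^2\ge1/\mu_{\max}.
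\]

\paragraph{Full confidence.}
We show by induction that $\mu(B_r)\le2^{-r}$. Suppose that $\mu(B_{r-1})\le2^{-(r-1)}$ but $\mu(B_r)>2^{-r}$. Then $\mu(B_{r-1})>2^{-r}$ as well, and $\nu=\mu(\cdot\mid B_r)$ satisfies $\nu\le2\mu(\cdot\mid B_{r-1})$. So $I_r$ certifies $\nu$. But $\ip\nu{Z^r}<1/2$ by the definition of $B_r$, contradicting~\eqref{eq:opt1}. Thus $\mu(B_R)\le\eta$, and $C=1$ outside $B_R$.

\paragraph{Loss.}
First, the truncation that defines $C$ keeps a constant fraction of the mass. By~\eqref{eq:opt2},
\[
\frnorm{Z^r}^2-\frnorm{Z^{r-1}}^2=2\ip{P^r}{Z^r}-\frnorm{P^r}^2\le2\|P^r\|_1 .
\]
Summing over $r$ gives $\frnorm Z^2\le2\|Z\|_1$. Since $\min(2z,1)\ge z-z^2/4$ for $z\ge0$,
\begin{equation}\label{eq:mass}
\|C\|_1\ge\|Z\|_1/2 .
\end{equation}
Summing the constraints of~\eqref{mp} over the rounds shows that $w\in W_s([N])$ and that $w$ is a witness for $\nu_Z$.

Now condition on all the locations, which fixes $w$. The variables $\xi_t=y_t-M^\star(x_t)$ are independent and centered, and each lies in an interval of length $2$. Let
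\[
\Xi=\sup_{M\in\M}\sum_tw_t\xi_tM(x_t).
\]
Symmetrization with independent copies $\xi'_t$, contraction with $|\xi_t-\xi'_t|\le2$, and~\eqref{eq:weighted} give $\E\,\Xi\le2\Rad_s(\M)\le\gamma/8$. Changing $y_t$ changes $\Xi$ by at most $2w_t$, and $\sum_tw_t^2\le1/s$. By McDiarmid's inequality, $\Xi\le\gamma$ except with probability $\exp(-s(7\gamma/8)^2/2)\le p$.

Suppose that $\Xi\le\gamma$, and let $\Delta=(\hat M-M^\star)/2\in\M$. The optimality of $\hat M$ gives $\sum_tw_t(2\Delta(x_t)-\xi_t)^2\le\sum_tw_t\xi_t^2$, and therefore
\[
\sum_tw_t\Delta(x_t)^2\le\sum_tw_t\xi_t\Delta(x_t)\le\gamma .
\]
Applying~\eqref{eq:cert} to $Q=\Delta\circ\Delta$ yields $\ip{\nu_Z}{\Delta\circ\Delta}\le2\gamma$. Finally, by $C\le2Z$ and~\eqref{eq:mass},
\[
\sum_xC_x(\hat M_x-M^\star_x)^2\le8\ip Z{\Delta\circ\Delta}\le16\gamma\|Z\|_1\le32\gamma\|C\|_1=\frac\eps2\|C\|_1 .
\]
The total failure probability is at most $5p\le\delta$.
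\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}

Use the envelopes of Lemma~\ref{lem:env}. We have $K^2d\le D$ in the first case and $\tau\sqrt d\le D$ in the second. By Lemmas~\ref{lem:rad} and~\ref{lem:env}, both $\Rad_s(\M)$ and $\Rad_s(\Q)$ are thus $O(\sqrt{D/s})$. So~\eqref{eq:s} holds for some $s=O((D+\log(1/\delta))/\eps^2)$, and Proposition~\ref{prop:general} gives the three conclusions.

\paragraph{Running time and precision.}
The final fit is a semidefinite program. In~\eqref{mp}, the norm of the residual does not increase from round to round, so we may add the bound $\frnorm P\le\sqrt{mn}$. The result is a bounded convex program whose separation problem is a semidefinite program. The ellipsoid method~\cite{GLS} solves it to accuracy $\zeta$ in time $\mathrm{poly}(m,n,N,\log(1/\zeta))$. Because the objective is strongly convex in $P$, the constraints and the relations~\eqref{eq:opt1} and~\eqref{eq:opt2} can be made to hold up to any prescribed inverse-polynomial error.

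The proofs of conclusions 2 and 3 have a factor of two to spare, so they tolerate such errors. To keep conclusion 1 exact in finite precision, return $C=\min(2Z^R+\kappa\one,\one)$ with $\kappa=\eps/(16mn)$. Then either $C=\one$, whose coverage is $mn\ge1/\frnorm\mu^2$, or the coverage has grown by at least $\kappa$, which absorbs the numerical error. The loss grows by at most $4\kappa mn=\eps/4$. \qed

\paragraph{Unlimited computation.}
One may also apply Proposition~\ref{prop:general} to $\Q=\operatorname{conv}\{M\circ M:M\in\M\}$. By contraction, $\Rad_s(\Q)\le2\Rad_s(\M)$. For $\Mmax$ this gives all three conclusions from $O((K^2d+\log(1/\delta))/(\eta\eps^2))$ samples, with no bound on the running time.

\section{Supporting Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}}

Fix an integer $q\ge20$ and a rational $\eta\in(0,1/2]$. A \emph{$q$-instance} of size $n$ consists of:
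\begin{itemize}
\item a matrix $M\in\{-1,0,1\}^{n\times n}$ with rank at most $2q$ and $\mnorm M\le\sqrt{2q}$;
\item a set $U$ of $q^2n$ entries on which $M$ vanishes;
\item the distribution $\mu=2\eta\,\mathrm{Unif}(U)+(1-2\eta)\,\mathrm{Unif}(\{x_0\})$, for some $x_0\in U$.
\end{itemize}
Both lower bounds rest on the following proposition.

\begin{proposition}\label{prop:hard}
Let $\A$ be a randomized polynomial-time algorithm that receives $N=\lfloor q^2n/(100\eta)\rfloor$ independent draws from $\mu$ and outputs $C\in[0,1]^{n\times n}$. Suppose that on every sufficiently large $q$-instance, with probability at least $4/5$,
\begin{equation}\label{eq:succ}
\|C\|_1\ge q^2n/2\qquad\text{and}\qquad\ip{\nu_C}{M\circ M}\le10^{-3}.
\end{equation}
Then Assumption~\ref{ass} fails for $h=4q-1$ and $\rho=10^{-5}q^{-2}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}]
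Put $\lambda=\sqrt{1000\eps}\le1$ and $q=\lfloor K^2/(2000\eps)\rfloor$. Then $q\ge20$ and $q\ge K^2/(4000\eps)$. For any $q$-instance, both $\lambda M$ and $-\lambda M$ belong to $\Mmax$.

Suppose that a learner performs the second task. For a small enough absolute constant $c$, it uses at most $N$ samples. Run it on draws from $\mu$, with all labels equal to $0$. These are noiseless samples of both $\lambda M$ and $-\lambda M$. So with probability at least $4/5$, its output meets the guarantee for both targets at once. Since
\[
\tfrac12\big[(\hat M_x-\lambda M_x)^2+(\hat M_x+\lambda M_x)^2\big]\ge\lambda^2M_x^2,
\]
we then have $\ip{\nu_C}{M\circ M}\le\eps/\lambda^2=10^{-3}$. Each entry of $U$ has probability at least $2\eta/|U|$, so $\P_\mu[C_x=1]\ge1-\eta$ forces $\|C\|_1\ge|U|/2$. Thus~\eqref{eq:succ} holds, and Proposition~\ref{prop:hard} contradicts Assumption~\ref{ass}.

For the first task, use the same argument with $\eta=1/2$, which makes $\mu$ uniform on $U$. For Corollary~\ref{cor:lower}, take $\eta=1/2$, $\lambda=1$ and $q=\lfloor k/2\rfloor$.
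\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

We build a test for noisy $h$-XOR. Throughout, $q$ and $\eta$ are fixed and $V\to\infty$. Set
\[
L=\lfloor V/h\rfloor,\qquad n_0=L^{2q-1},\qquad n=n_0\lceil\ln L\rceil^2,\qquad\rho'=\frac1{100q^2}=1000\rho .
\]

\paragraph{Arranging the equations in grids.}
Fix $h$ disjoint blocks of $L$ variables. An equation \emph{qualifies} if it has one variable in each block, which happens with probability bounded away from zero. We are given $\lfloor V^{2q-3/4}\rfloor$ equations, and $n=o(V^{2q-3/4})$. So with probability $1-o(1)$ at least $3q^2n$ equations qualify. Keep the first $3q^2n$ of them.

Group the blocks into sets of sizes $q$, $q$ and $2q-1$. The supports of the kept equations are then independent uniform triples
\[
(\alpha,\beta,v)\in[L]^q\times[L]^q\times[n_0].
\]
In the planted case the label is $f(\alpha)g(\beta)\psi(v)e$, where $f,g,\psi$ are the corresponding products of secret signs.

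View each pair $(\alpha,\beta)$ as an edge of a bipartite graph with $L^q$ vertices on each side. The expected number of pairs of equations with the same edge is $O(n^2/L^{2q})=o(n)$. So with probability $1-o(1)$ there are at least $2q^2n$ distinct edges. Keep the first equation for each edge.

The K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST} states that a bipartite graph with $H$ vertices on each side and no complete subgraph $K_{q,q}$ has $O_q(H^{2-1/q})$ edges. For $H=L^q$ this bound is $O_q(n_0)=o(n)$. We can therefore remove $n$ edge-disjoint copies of $K_{q,q}$ greedily, since at least $q^2n$ edges remain at every step. Exhaustive search finds each copy in polynomial time. If any step so far fails, the test rejects.

Index the copies by $i\in[n]$ and the edges of each copy by $a=(a_1,a_2)\in[q]^2$. We call $(i,a)$ a \emph{slot}. Let $v_{ia}$ and $b_{ia}$ be the third coordinate and the label of its equation.

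The selection used only which equations qualify and their pairs $(\alpha,\beta)$. From now on, condition on this information, with the selection successful, and on the secret. The $v_{ia}$ are then independent and uniform on $[n_0]$. In the null case, the $b_{ia}$ are further independent uniform signs. In the planted case,
\begin{equation}\label{eq:grid}
b_{ia}=f_i(a_1)\,g_i(a_2)\,\psi(v_{ia})\,e_{ia},
\end{equation}
where $f_i,g_i\in\{\pm1\}^q$ are fixed and the $e_{ia}$ are further independent noise signs of rate $\rho$.

\paragraph{The reduction.}
The matrix has one row for each $i\in[n]$. For each $a\in[q]^2$ it has a group of $2n_0$ columns $(a,j)$, $j\in[2n_0]$. The other $n-2q^2n_0$ columns are padding, and $\mathrm{Pad}$ denotes the set of their entries. The test proceeds as follows.
\begin{enumerate}
\item Draw independent signs $\phi_{ia}$, each equal to $-1$ with probability $\rho'$. Call row $i$ \emph{marked} if $\phi_{ia}=-1$ for some $a$. Let $G$ be the set of entries in unmarked rows.
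\item For each $a$, draw an independent uniform bijection $\pi_a:[n_0]\times\{\pm1\}\to[2n_0]$. Call the columns $\pi_a(v,1)$ and $\pi_a(v,-1)$ of group $a$ \emph{twins}.
\item Let $j_{ia}=\pi_a(v_{ia},b_{ia}\phi_{ia})$, and let $\bar j_{ia}$ be its twin. Put
\[
U=\{(i,(a,j_{ia})):i\in[n],\,a\in[q]^2\},\qquad
\bar U=\{(i,(a,\bar j_{ia})):i\in[n],\,a\in[q]^2\}.
\]
Let $x_0\in U$ be the entry of the first slot. Draw $N$ samples from the resulting $\mu$ by drawing slots, and run $\A$ on these entries to obtain $C$.
\item Accept if $\|C\|_1\ge q^2n/2$ and
\[
T:=\nu_C(G\cap\mathrm{Pad})+(2n_0-1)\,\nu_C(G\cap\bar U)\le1/10 .
\]
\end{enumerate}
The extra flips in step 1 deal with a learner that concentrates on the rows containing an incorrect equation. Nearly all such rows are now marked, and $T$ ignores them.

\paragraph{Completeness.}
We show that the test accepts a planted instance with probability at least $3/4$.

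Let $e'_{ia}=e_{ia}\phi_{ia}$, and call row $i$ \emph{clean} if $e'_{ia}=1$ for all $a$. The maps $\pi'_a(v,\sigma)=\pi_a(v,\sigma\psi(v))$ are again independent uniform bijections, and they define the same twins. Give the columns signs by setting $\chi(a,\pi'_a(v,\sigma))=\sigma$. By~\eqref{eq:grid},
\begin{equation}\label{eq:j}
j_{ia}=\pi'_a\big(v_{ia},\ f_i(a_1)g_i(a_2)e'_{ia}\big).
\end{equation}
Let $M$ be zero on the rows that are not clean. On a clean row $i$, let $M$ equal $f_i(1)$ in the padding columns, and let
\[
M_{i,(a,j)}=\tfrac12\big(f_i(a_1)-\chi(a,j)\,g_i(a_2)\big).
\]
This matrix factors through $\mathbb R^{2q}$, with row vectors $(f_i,g_i)$ or $0$ and column vectors of norm at most $1$. So its rank is at most $2q$ and its max-norm is at most $\sqrt{2q}$. By~\eqref{eq:j}, on a clean row,
\begin{equation}\label{eq:square}
M_{i,(a,j)}^2=\begin{cases}0&\text{if }\chi(a,j)=\chi(a,j_{ia}),\\1&\text{otherwise.}\end{cases}
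\end{equation}
In particular $M$ vanishes on $U$. We have a $q$-instance, so~\eqref{eq:succ} holds with probability at least $4/5$.

Given $(\pi',e,\phi)$, the $j_{ia}$ are independent, and $j_{ia}$ is uniform among the $n_0$ columns of group $a$ with sign $f_i(a_1)g_i(a_2)e'_{ia}$. Hence the conditional law of $(U,C)$ depends on $(\pi',e,\phi)$ only through $(\chi,e')$.

Now condition on $\mathcal H=(\chi,e',U,C)$, which determines $M$ and whether~\eqref{eq:succ} holds. By the previous paragraph, $(\pi',\phi)$ has the same law as it does given $(\chi,e')$ alone. In particular $\pi'$ and $\phi$ are conditionally independent, and the following hold.
\begin{itemize}
\item In each group, the twins form a uniform matching between the $n_0$ columns of sign $1$ and the $n_0$ columns of sign $-1$. So $(i,(a,j))$ lies in $\bar U$ with probability $1/n_0$ if $\chi(a,j)\ne\chi(a,j_{ia})$, and with probability $0$ otherwise.
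\item A row that is not clean has a slot with $e'_{ia}=-1$. The row is therefore unmarked with probability at most
\[
\P[\phi_{ia}=1\mid e'_{ia}=-1]=\frac{\rho(1-\rho')}{\rho(1-\rho')+\rho'(1-\rho)}\le\frac\rho{\rho'}=10^{-3}.
\]
\end{itemize}
Consider the coefficient of $\nu_C(x)$ in $T$. If $x$ is in a clean row, its conditional expectation is at most $2M_x^2$. This follows from~\eqref{eq:square} outside the padding, and from $M_x^2=1$ on the padding. If the row is not clean, the conditional expectation is at most $2\cdot10^{-3}$. Thus, whenever~\eqref{eq:succ} holds,
\[
\E[T\mid\mathcal H]\le2\ip{\nu_C}{M\circ M}+2\cdot10^{-3}\le0.004 .
\]
By Markov's inequality, the test accepts with probability at least $0.8\cdot0.96>3/4$.

\paragraph{Soundness.}
We show that the test accepts a null instance with probability at most $0.225+o(1)$.

Given $(\pi,\phi)$, the $j_{ia}$ are now independent and uniform on $[2n_0]$. So $(U,C)$, $\pi$ and $\phi$ are mutually independent. Let $\mathcal E$ be the event $\|C\|_1\ge q^2n/2$, outside which the test rejects. On $\mathcal E$,
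\begin{equation}\label{eq:flat}
\nu_C(x)\le\frac2{q^2n}\qquad\text{for every }x.
\end{equation}

We first bound $\E[\one_{\mathcal E}\,\nu_C(U\cup G^c)]$, in three parts.
\begin{itemize}
\item The expected number of distinct slots drawn is at most $1+2\eta N\le1+q^2n/50$. By~\eqref{eq:flat}, their entries of $U$ contribute at most $0.04+o(1)$.
\item For a slot that was not drawn, $j_{ia}$ is still uniform given the drawn slots and $C$. These entries of $U$ contribute at most $1/(2n_0)$ in total.
\item Each row is marked with probability at most $q^2\rho'=0.01$, independently of $C$. So $G^c$ contributes at most $0.01$.
\end{itemize}
By Markov's inequality,
\[
\P\big[\mathcal E\text{ and }\nu_C(G\setminus U)<1/2\big]\le0.1+o(1).
\]
Next, the number of entries of $U$ in a non-padding column is binomial with mean $n/(2n_0)\ge(\ln L)^2/2$. By the Chernoff bound and a union bound, with probability $1-o(1)$ no column contains more than $n/n_0$ entries of $U$.

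Fix $(U,C,\phi)$ for which $\mathcal E$ holds, $\nu_C(G\setminus U)\ge1/2$, and this column bound holds. In each group the twins still form an independent uniform perfect matching of $[2n_0]$. A non-padding entry outside $U$ lies in $\bar U$ with probability $1/(2n_0-1)$, and an entry of $U$ never does. Hence
\[
\E T=\nu_C(G\setminus U)\ge1/2 .
\]
To bound the variance, consider an unordered pair $J=\{j,j'\}$ of distinct columns in a group $a$. Let $Y_J$ indicate that they are twins, and put
\[
W_J=\sum_{i\text{ unmarked}:\ j_{ia}=j}\nu_C(i,(a,j'))+\sum_{i\text{ unmarked}:\ j_{ia}=j'}\nu_C(i,(a,j)).
\]
Summing over the pairs in all groups, we have
\[
T=\nu_C(G\cap\mathrm{Pad})+(2n_0-1)\sum_JW_JY_J,\qquad\sum_JW_J\le1 .
\]
The column bound and~\eqref{eq:flat} give $W_J\le4/(q^2n_0)$. Indicators from different groups are independent. For distinct pairs $J,J'$ in one group,
\[
\E Y_J=\frac1{2n_0-1},\qquad\E[Y_JY_{J'}]\le\frac1{(2n_0-1)(2n_0-3)}.
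\]
It follows that
\[
\operatorname{Var}T\le(2n_0-1)\sum_JW_J^2+\frac2{2n_0-3}\Big(\sum_JW_J\Big)^2\le\frac8{q^2}+o(1)\le0.02+o(1).
\]
By Chebyshev's inequality, $\P[T\le1/10]\le0.02/0.4^2+o(1)=0.125+o(1)$. Adding the excluded events gives the bound $0.225+o(1)$.

\medskip
The arrangement into grids fails with probability $o(1)$, and the whole test runs in time polynomial in $V$. Its advantage is at least $0.75-0.225-o(1)$, which exceeds $1/3$ for all large $V$. \qed

\end{document}
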